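# A Cycle Characterization of Implementable Contracts with Private Cost per Unit-of-Effort

Claude

*Autonomous unpublished manuscript*

## Abstract

Alon, Dütting and Talgam-Cohen (EC 2021) characterized the implementable allocation rules for an agent with a hidden action and a private cost per unit-of-effort. Their two theorems treat deterministic rules, on finite sets and on intervals of types. Both quantify over deviation plans that involve all reports at once.

We prove a single characterization for randomized rules on any bounded set of types. A rule is implementable if and only if it is monotone and has no negative *imitation cycle*. Such a cycle is a finite certificate that uses at most one report from each class of types whose utility differences the rule determines. On an interval of types one report suffices, and we obtain a formula for the least rent under limited liability.

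The characterization is tight, with a sharp threshold in the number of outcomes. For deterministic rules and at most three outcomes, implementability is decided by pairs of types. With four outcomes and finitely many types, it encodes the Bellman inequalities of any finite Markov decision process. Certificates may then need every report, and the decision problem is P-complete.

As an application we determine when Myerson's approach works, for cost distributions $G$ with a continuous positive density $g$ on a bounded interval. A virtual-welfare-maximizing monotone rule is implementable in every instance if and only if $cg(c)/G(c)$ is nonincreasing. For regular $G$, this rule is optimal in every instance where it excludes a positive mass of types if and only if $G$ is a power law.

## 1 Introduction

A principal who delegates work often knows neither how hard the agent works nor how much that work costs him. Each difficulty has a classical theory of implementation. When only the cost is private, an allocation rule is implementable exactly when it is monotone [Mye81]. When only the action is hidden, an action is implementable exactly when no cheaper mixture of actions produces the same outcome distribution [GH83].

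Alon, Dütting and Talgam-Cohen [ADT21] combined the two theories in a model where the agent's type is his cost per unit-of-effort. Their main result says that a deterministic rule is implementable unless the types can jointly reproduce the prescribed outcome distributions at a lower total cost.

**The need for a finer characterization.** A joint deviation plan assigns weight to every triple of a true type, a report and an action, and it must match the distributions at all reports simultaneously. It is not apparent how much of this coupling is necessary. The result also leaves out lotteries over action–payment pairs, which [ADT21] show can raise revenue. Finally, it does not quantify the rent forced by limited liability. This rent matters for the main open question of [ADT21], which asks what happens to Myerson's allocation rule when costs are not uniform.

**Imitations.** We look at one report at a time. An *imitation* of a report is a mixture of types and actions that is statistically indistinguishable from obedience under that report. It bounds the utility of the reporting type by an average of other types' utilities. These bounds are the Bellman inequalities of a Markov decision process, and the obstructions to solving them are stochastic analogues of negative cycles.

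### 1.1 Our Results

A monotone rule splits the type space into *classes*, within which the envelope formula determines utility differences. An interval of types forms one class. On a finite type space, the classes are the sets of types assigned the same expected effort.

**Theorem** (Characterization; see Theorem 3.5). *A possibly randomized rule on a bounded type space is implementable if and only if it is monotone and has no imitation cycle of negative weight. A cycle uses finitely many reports, at most one per class.*

This covers the settings of Theorems 3.4 and 3.8 of [ADT21] and tests a narrower family of certificates. On an interval, the condition for a deterministic rule becomes the classical hidden-action test, with Myerson's payments in the role of costs (Corollary 3.9). Theorem 3.8 also gives the least rent for every implementable rule on an interval.

With several classes, the need for long cycles depends on the number of outcomes. Our counts include the null outcome.

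**Theorem** (Three versus four outcomes; see Theorems 4.1 and 4.3). *With at most three outcomes, a deterministic rule is implementable if and only if its restrictions to at most two types are. With four outcomes, for every $q\ge2$ there is an unimplementable deterministic rule on $q$ types whose proper restrictions are all implementable. Deciding implementability with four outcomes and finitely many types is P-complete.*

We then turn to the open question. Alon, Dütting, Li and Talgam-Cohen [ADLT23] gave one distribution for which Myerson's rule can fail to be implementable. We find the exact boundary.

**Theorem** (Myerson's rule; see Theorems 5.1 and 5.2). *Let $G$ have a density $g$ that is continuous and positive on the interior of its bounded support interval.*

1. *Every instance has an implementable Myerson rule if and only if $cg(c)/G(c)$ is nonincreasing.*
2. *Suppose $G$ is regular. The Myerson rule is optimal in every instance where it excludes a positive mass of types if and only if $G(c)=(c/\bar c)^\theta$ on $[0,\bar c]$ for some $\theta>0$.*

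For example, under truncated exponential costs Myerson's rule is always implementable but is not always optimal.

### 1.2 Related Work

The closest work after [ADT21] is [ADLT23]. Its Lemma 1 characterizes implementability on an interval by the existence, for each type, of a payment vector satisfying an integral monotonicity condition. The authors note that this extends to randomized contracts. Part 1 of our Theorem 3.8 can be read as the dual of that lemma, with the payments eliminated. Their lemma does not cover type spaces with gaps, which is where cycles arise.

Cycle conditions originate with Rochet [Roc87], and our classes follow the graph view of revenue equivalence in [HMUV09]. Rahman [Rah11] extends Rochet's theorem to general environments with monitoring and moral hazard, in terms of infinitesimally detectable deviations. Our certificates are finite and have a tight bound on the number of reports. In a different model, Bergemann, Koh and Morris [BKM26] combine cycle conditions for obedience and for truth-telling, the latter quantifying over supporting reward schedules. Our decomposition into cycles is the standard one from the linear programming theory of Markov decision processes [Man60]. The circuit encoding behind our P-completeness result follows the idea of [PT87].

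Implementing a screening schedule from noisy observations, in particular by menus of affine contracts, is a classical theme [LT86, MM87, MR89, CGR92]. Lemma 4.2 is that classical construction, and it supplies the sufficiency half of Theorem 5.1. Sufficient conditions for decoupling the two incentive problems, and for the optimality of a single contract, appear in [CCS24] and [GM22] respectively.

On the computational side, optimal randomized menus are studied in [CMG22]. Optimal deterministic menus are hard to approximate even with single-parameter types [CCLXZ25], while single contracts admit an additive PTAS [BCC25]. These results concern optimization rather than the structure of implementable rules.

## 2 Model

We use the model of [ADT21], with general type spaces and randomized contracts. We write $[n]=\{0,\dots,n\}$.

### 2.1 Instances

The agent has actions $[n]$, with efforts $0=\gamma_0<\dots<\gamma_n$. Action $k$ induces a distribution $F_k$ over outcomes $[m]$, whose rewards are $0=r_0\le\dots\le r_m$. The expected rewards $R_k=F_k\cdot r$ satisfy $0=R_0<\dots<R_n$. The *null outcome* $0$ occurs exactly when the *null action* $0$ is taken.

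An agent of type $c$ bears cost $c\gamma_k$ for action $k$. The type space $C\subseteq\mathbb R_{\ge0}$ is any nonempty bounded set. Put $\underline c=\inf C$, $\bar c=\sup C$ and $M=\gamma_n\bar c$.

### 2.2 Contracts

An *allocation rule* $x$ maps each report $d\in C$ to a distribution $x(d)$ over actions, with support $S(d)$. If the rule is deterministic, $x(d)$ denotes the action itself. A *payment rule* specifies a vector $t^{d,k}\in\mathbb R^{m+1}_{\ge0}$ for each $k\in S(d)$. Nonnegativity is the limited liability constraint.

After reporting $d$, the agent sees a recommendation $k\sim x(d)$ together with $t^{d,k}$, and then acts. His behavior is described by a *response* $\sigma:S(d)\to[n]$. The resulting expected effort and payment are

$$e(d,\sigma)=\sum_{k}x_k(d)\gamma_{\sigma(k)},\qquad T(d,\sigma)=\sum_k x_k(d)\,F_{\sigma(k)}\cdot t^{d,k}.$$

Let $e(d)=e(d,\mathrm{id})$ and $U(c)=T(c,\mathrm{id})-c\,e(c)$. The contract is *incentive compatible* (IC) if

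$$T(d,\sigma)\le U(c)+c\,e(d,\sigma)\qquad\text{for all }c,d\in C\text{ and all responses }\sigma. \tag{1}$$

As in the linear programs of [ADT21], an indifferent agent complies. The rule $x$ is *implementable* if some payment rule makes the contract IC.

### 2.3 An Example

The running example of [ADT21] has $C=\{1,4\}$, efforts $(0,1,3,10)$, and distributions $F_1=(0,1,0)$, $F_2=(0,\frac12,\frac12)$ and $F_3=(0,0,1)$. They show that the constant rule $x\equiv2$ is unimplementable, using a plan that involves both reports. Below we certify this with one report.

## 3 Characterization of Implementability

Section 3.1 defines the certificates, Section 3.2 proves the characterization, and Section 3.3 specializes it to intervals.

### 3.1 Classes, Imitations and Cycles

A rule is *monotone* if $e(\cdot)$ is nonincreasing. For a monotone rule and $z\in(\underline c,\bar c)$, let

$$e^+(z)=\inf\{e(y):y\in C,\ y\le z\},\qquad e^-(z)=\sup\{e(y):y\in C,\ y\ge z\}.$$

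**Definition 3.1.** Types $c\le c'$ are in the same *class* if $e^+=e^-$ almost everywhere on $[c,c']$. The *baseline utility* is $u(c)=\int_c^{\bar c}e^+(z)\,dz\in[0,M]$.

An interval contained in $C$ lies in one class, and so do types with equal effort. In particular, a deterministic rule has at most $n+1$ classes.

**Lemma 3.2.** *If real-valued payments satisfy (1), then $x$ is monotone, $U$ is bounded, and $U-u$ is constant on each class.*

*Proof.* Taking $\sigma=\mathrm{id}$ in (1) gives $U(c)\ge U(d)+(d-c)e(d)$. Applying this in both directions shows that $e$ is nonincreasing and that $U$ is Lipschitz, hence bounded.

The convex function $\tilde U(z)=\sup_{d\in C}\{U(d)+(d-z)e(d)\}$ extends $U$ and has subgradient $-e(d)$ at each $d\in C$. So $e^-\le-\tilde U'\le e^+$ almost everywhere. Integrating between two types of one class gives the last claim. ∎

**Definition 3.3.** An *imitation* of a report $d$ is a finitely supported distribution $\mu$ over pairs $(c,\sigma)$ of a type and a response, such that $\mathbb E_\mu[F_{\sigma(k)}]=F_k$ for every $k\in S(d)$. Its *weight* is

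$$w(d,\mu)=\mathbb E_\mu\big[u(c)+c\,e(d,\sigma)\big]-u(d)-d\,e(d).$$

For a class $K$, let $\mu(K)$ be the probability that $c\in K$.

**Definition 3.4.** An *imitation cycle* of length $q\ge1$ consists of distinct classes $K_1,\dots,K_q$, reports $d_i\in K_i$, and imitations $\mu_i$ of $d_i$, such that $(\mu_i(K_j))_{i,j}$ is an irreducible stochastic matrix. Its weight is $\sum_i\pi_i\,w(d_i,\mu_i)$, where $\pi$ is the stationary distribution of this matrix.

### 3.2 Characterization for Arbitrary Types

**Theorem 3.5** (Characterization). *A possibly randomized allocation rule on a bounded type space is implementable if and only if it is monotone and has no imitation cycle of negative weight.*

The weight of an imitation compares two amounts: the payment needed to give the imitators their baseline utilities, and the payment needed for the obedient type. The principal cannot tell the two apart, so she must offset a negative weight by giving the imitators' classes more rent than the reporting class. Around a cycle these rents cancel.

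In the example of Section 2.3 there is one class, with $u(1)=9$ and $u(4)=0$. Imitate report $1$ by an even mixture of type $1$ taking action $3$ and type $4$ taking action $1$. This is a cycle of length one, with weight $\frac12\cdot19+\frac12\cdot4-12=-\frac12$.

The proof uses two lemmas. The first treats a single report.

**Lemma 3.6.** *Fix a bounded function $U:C\to\mathbb R$ and a report $d$. There are real vectors $(t^{d,k})_{k\in S(d)}$ with $T(d,\mathrm{id})=U(d)+d\,e(d)$ that satisfy (1) for this $d$ if and only if every imitation $\mu$ of $d$ satisfies*

$$U(d)+d\,e(d)\le\mathbb E_\mu\big[U(c)+c\,e(d,\sigma)\big]. \tag{2}$$

*Proof.* Every imitation has $\mathbb E_\mu[T(d,\sigma)]=T(d,\mathrm{id})$, so averaging (1) gives (2).

For the converse, put $Q(\sigma)=\inf_{c\in C}\{U(c)+c\,e(d,\sigma)\}$, which is finite. Consider the linear program that maximizes $T(d,\mathrm{id})$ over real payments, subject to $T(d,\sigma)\le Q(\sigma)$ for all $\sigma$. It is feasible, and its value is at most $Q(\mathrm{id})\le U(d)+d\,e(d)$. Its dual is

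$$\min\sum_\sigma y_\sigma Q(\sigma)\quad\text{s.t.}\quad y\ge0,\quad\sum_\sigma y_\sigma F_{\sigma(k)}=F_k\ \text{ for all }k\in S(d).$$

Summing coordinates shows that every feasible $y$ is a probability distribution. Take an optimal $y$, and pair each $\sigma$ with a type that attains $Q(\sigma)$ to within $\varepsilon$. The result is an imitation, so by (2) the value is at least $U(d)+d\,e(d)-\varepsilon$. Since $\varepsilon>0$ is arbitrary, an optimal primal solution has the required properties. ∎

The second lemma restores limited liability. It needs an argument, because infinitely many payment vectors need not share a lower bound. The proof is in Appendix A.

**Lemma 3.7.** *If some real-valued payments satisfy (1) for $x$, then $x$ is implementable.*

*Proof of Theorem 3.5.* By Lemma 3.2 we may assume that $x$ is monotone, and we need only consider utilities $U=u+b$ where $b$ takes a constant value $b_K$ on each class $K$. For $d\in K$, inequality (2) becomes

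$$b_K\le w(d,\mu)+\sum_{K'}\mu(K')\,b_{K'}. \tag{3}$$

By Lemmas 3.2, 3.6 and 3.7, $x$ is implementable if and only if the system of all inequalities (3) has a bounded solution.

Suppose it has one. Averaging the inequalities of a cycle with the weights $\pi$ cancels $b$, so the cycle has nonnegative weight.

Suppose conversely that no cycle is negative. We first show that every finite subsystem is solvable. Index its inequalities by $h$, with class $K_h$, imitation $\mu_h$ and weight $w_h$. If it is unsolvable, Farkas' lemma gives $y\ge0$ with

$$\sum_{h:K_h=K}y_h=\sum_hy_h\,\mu_h(K)\ \text{ for all }K,\qquad\sum_hy_hw_h<0. \tag{4}$$

Choose such a $y$ with minimal support, and let $\mathcal K=\{K_h:y_h>0\}$. By the equations in (4), every $\mu_h$ with $y_h>0$ is supported on the classes in $\mathcal K$.

Select one such $h$ for each class in $\mathcal K$. This defines a Markov chain on $\mathcal K$, and any recurrent component of the chain is an imitation cycle. The stationary vector $\pi$ of that cycle satisfies the equations in (4), is supported within the support of $y$, and has $\sum_h\pi_hw_h\ge0$. Subtract from $y$ the largest multiple of $\pi$ that preserves nonnegativity. The result satisfies (4) and has smaller support, a contradiction.

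It remains to pass to the full system. Fix a type $c_0$, in class $K_0$. For $c\in K$, the point mass on $(c_0,\mathrm{id})$ imitates $c$, and the point mass on $(c,\mathrm{id})$ imitates $c_0$. Both have weight at most $2M$, so their inequalities imply $|b_K-b_{K_0}|\le2M$.

Add these two inequalities for each class that appears in a given finite subsystem. Solve the enlarged subsystem, shift the solution so that $b_{K_0}=0$, and set all other coordinates to zero. This shows that every finite subsystem has a solution in the compact space $\prod_K[-2M,2M]$. Each inequality involves finitely many coordinates, so it defines a closed set. Hence all of them have a common solution in this space. ∎

*Remark.* For a deterministic rule, a response is just an action. Taking a basic dual solution in Lemma 3.6 shows that it suffices to consider imitations supported on at most $m+1$ pairs, whose actions have linearly independent distributions.

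### 3.3 Characterization for Continuous Types

Let $C=[\underline c,\bar c]$ and let $x$ be monotone. There is one class, and $u(c)=\int_c^{\bar c}e(z)\,dz$. Define the *price* of effort $\gamma\ge0$ as

$$P(\gamma)=\min_{c\in C}\{u(c)+c\gamma\}.$$

Then $P\ge0$ and $P(0)=0$. Since $-e(d)$ is a subgradient of $u$ at $d$, we have $P(e(d))=u(d)+d\,e(d)$, which is Myerson's payment.

A *cover* of $d$ is a vector $y\ge0$, indexed by responses, such that $\sum_\sigma y_\sigma F_{\sigma(k)}\ge F_k$ coordinatewise for all $k\in S(d)$. Its mass $|y|=\sum_\sigma y_\sigma$ is at least $1$, and it equals $1$ exactly when all these inequalities are equalities. The *saving* of a cover is

$$\mathrm{sav}(d,y)=P(e(d))-\sum_\sigma y_\sigma P(e(d,\sigma)).$$

**Theorem 3.8** (Continuous types). *Let $x$ be a possibly randomized monotone rule on $[\underline c,\bar c]$.*

1. *The rule is implementable if and only if no cover of mass $1$ has positive saving.*
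2. *In that case, the utility functions of the payment rules that implement $x$ are exactly the functions $u+b$ with $b\ge b^*$, where*

$$b^*=\max\Big\{0,\ \sup_{d,\;|y|>1}\frac{\mathrm{sav}(d,y)}{|y|-1}\Big\}.$$

We call $b=U(\bar c)$ the *rent*.

*Proof.* Every cycle is a single imitation. Its distribution over responses is a cover of mass $1$. Given that cover, the least possible weight is $-\mathrm{sav}(d,y)$, obtained by pairing each $\sigma$ with a type that attains $P(e(d,\sigma))$. So part 1 follows from Theorem 3.5.

For part 2, Lemma 3.2 gives $U=u+b$ for a constant $b$. Condition (1) then reads $T(d,\sigma)\le P(e(d,\sigma))+b$, and equality must hold at $\sigma=\mathrm{id}$. Maximize $T(d,\mathrm{id})$ over nonnegative payments subject to these inequalities.

The response $\sigma\equiv0$ shows that feasibility requires $b\ge0$, and for $b\ge0$ zero payments are feasible. By duality, the value is the minimum of $\sum_\sigma y_\sigma(P(e(d,\sigma))+b)$ over all covers. It reaches $P(e(d))+b$ exactly when $\mathrm{sav}(d,y)\le(|y|-1)b$ for every cover. ∎

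For a deterministic monotone rule, define the *thresholds* $z_k=\sup\{c:x(c)\ge k\}$, with $z_k=\underline c$ if this set is empty.

**Corollary 3.9.** *Let $P_k=\sum_{i=1}^k(\gamma_i-\gamma_{i-1})z_i$. A deterministic monotone rule on $[\underline c,\bar c]$ is implementable if and only if every action $a$ in its range satisfies*

$$P_a\le\sum_ky_kP_k\quad\text{whenever }y\ge0\text{ and }\sum_ky_kF_k=F_a.$$

*Proof.* We have $u(c)=\sum_i(\gamma_i-\gamma_{i-1})(z_i-c)^+$. Therefore

$$u(c)+c\gamma_k=\sum_{i\le k}(\gamma_i-\gamma_{i-1})\max\{z_i,c\}+\sum_{i>k}(\gamma_i-\gamma_{i-1})(z_i-c)^+.$$

This is at least $P_k$, with equality for $c\in[z_{k+1},z_k]$, where $z_0=\bar c$ and $z_{n+1}=\underline c$. So $P(\gamma_k)=P_k$, and Theorem 3.8 applies. ∎

**Corollary 3.10.** *On $[0,\bar c]$ with $\bar c>0$, every monotone rule is implementable if and only if no $F_a$ is a convex combination of the other distributions.*

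*Proof.* If no $F_a$ is such a combination, the only cover of mass $1$ is obedience. Otherwise some combination equals some $F_a$. Since expected rewards are strictly increasing, it puts positive weight on an action below $a$. The constant rule $x\equiv a$ has $P_k=\bar c\min\{\gamma_k,\gamma_a\}$, so it fails the test of Corollary 3.9. ∎

## 4 Tightness of the Characterization

We now show that long cycles are needed, and that four outcomes are the fewest for which this happens. All rules in this section are deterministic.

### 4.1 Three Outcomes

For $a\ge1$ define

$$\lambda_a^-=\max_{1\le k<a}\frac{\gamma_a-\gamma_k}{R_a-R_k},\qquad\lambda_a^+=\min_{k>a}\frac{\gamma_k-\gamma_a}{R_k-R_a},$$

where $\lambda_1^-=0$ and $\lambda^+_a$ is used only for $a<n$.

**Theorem 4.1.** *Suppose there are at most three outcomes. A deterministic rule on a bounded type space is implementable if and only if it is monotone and*

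$$c'\lambda^-_{x(c')}\le c\,\lambda^+_{x(c)}\quad\text{for all types }c\le c'\text{ with }x(c')\ge1\text{ and }x(c)<n. \tag{5}$$

*In particular, it is implementable if and only if its restrictions to at most two types are.*

We use the classical construction of affine menus [LT86, MM87]. It holds for any number of outcomes, and Appendix A contains a proof.

**Lemma 4.2.** *Let $A\subseteq[n]$, let $D$ be a bounded set of types, and let $\alpha:D\to\mathbb R_{\ge0}$ be bounded and nonincreasing. Suppose that $x(c)$ maximizes $\alpha(c)R_k-c\gamma_k$ over $k\in A$, for each $c\in D$. Then there is $\beta:D\to\mathbb R$ such that, under the payments $t^d_j=\alpha(d)r_j+\beta(d)$, the pair $(c,x(c))$ is optimal for each type $c\in D$ among all pairs of a report in $D$ and an action in $A$.*

*Proof of Theorem 4.1.* The distributions $F_1,\dots,F_n$ are collinear and have distinct expected rewards. So every payment vector pays the non-null actions according to an affine function of $R_k$.

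*Necessity.* Monotonicity follows from Lemma 3.2. Fix $c\le c'$ as in (5), and let $a=x(c)\ge a'=x(c')$. We may assume $a'\ge2$, since otherwise (5) is trivial. Let $\alpha$ and $\alpha'$ be the slopes of the payments for the reports $c$ and $c'$. Obedience gives $\alpha\le c\lambda_a^+$ and $\alpha'\ge c'\lambda^-_{a'}$.

By (1), report $c$ pays at least as much as report $c'$ for action $a$, and at most as much for action $a'$. If $a>a'$, this gives $\alpha\ge\alpha'$. If $a=a'$, the two reports pay the same for $a$. Then reporting $c$ and taking $a$ is also optimal for type $c'$, so $\alpha\ge c'\lambda_a^-$. In both cases (5) follows.

*Sufficiency.* Let $D=\{c:x(c)\ge1\}$. If $D$ is empty, zero payments implement $x$. Otherwise define, for $c\in D$,

$$\alpha(c)=\sup\{c'\lambda^-_{x(c')}:c'\in D,\ c'\ge c\}.$$

This function is nonnegative, bounded and nonincreasing. By (5), $x(c)$ maximizes $\alpha(c)R_k-c\gamma_k$ over $k\ge1$. Apply Lemma 4.2 with $A=\{1,\dots,n\}$, and let $b$ be the infimum of the resulting utilities over $D$.

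Change the payment for the null outcome to $b$ in every vector, and give each report outside $D$ any one of these vectors. No type in $D$ gains from the null action. A type outside $D$ has a higher cost than every type in $D$, so each non-null option is worth at most $b$ to him. Thus (1) holds, and Lemma 3.7 completes the proof. ∎

### 4.2 Four Outcomes

A *Markov system* is a finite list of inequalities $b_i\le w+\sum_jp_jb_j$, where each inequality has its own real number $w$ and probability vector $p$. Its size is the number of variables plus the number of nonzero coefficients $p_j$. These are the Bellman inequalities of a finite Markov decision process. The inequalities (3) have this form, and we show that every such system arises.

**Theorem 4.3.** *For every Markov system there are an instance with four outcomes, a finite type space, and a deterministic monotone rule that is implementable if and only if the system is feasible. The numbers of actions and types are linear in the size of the system. Moreover, with four outcomes:*

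1. *For every $q\ge2$ there is an unimplementable monotone rule on $q$ types whose proper restrictions are all implementable and whose negative cycles all have length $q$.*
2. *Deciding whether a deterministic rule on finitely many types is implementable is P-complete under logarithmic-space reductions.*

The construction places the non-null actions in a plane, with one line for each variable. The positions along a line encode the inequalities of its variable. A convex term in the efforts keeps different lines from interacting.

*Proof.* **Step 1: a normal form.** We arrange that the variables $b_1,\dots,b_q$ have positions $1\le s_1<\dots<s_q$, and that each variable is of one of two kinds.

- A *choice* variable $i$ has only inequalities of the form $b_i\le w+b_j$, possibly none. Either all of them have $j>i$ or all of them have $j<i$.
- A *chance* variable $i$ has the single inequality $b_i\le pb_{i-1}+(1-p)b_{i+1}$, with $0<p<1$. Here $s_{i+1}-s_{i-1}=1$ and $s_i=ps_{i-1}+(1-p)s_{i+1}$.

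First introduce variables for partial averages, so that every inequality reads $b_i\le w+pb_j+(1-p)b_{j'}$ with $0<p<1$, where $j=j'$ is allowed. Place the $N$ variables obtained so far at $1,\dots,N$. Then replace the $h$-th inequality by

$$b_i\le w+v^0,\qquad v^0\le pv^-+(1-p)v^+,\qquad v^-\le b_j,\qquad v^+\le b_{j'},$$

with new variables $v^-,v^0,v^+$ at positions $N+2h-1$, $N+2h-p$ and $N+2h$. Feasibility is unchanged, and a solution of the original system extends to the new variables by averaging.

Let $\delta$ be the minimum of $1$ and the distances between positions. Put

$$B=s_q+1,\qquad\varepsilon=\min\{\delta^2/4,\ 1/(2B+2)\}.$$

Feasibility is unaffected by scaling all constants $w$ by a positive factor, and solutions can be translated. So we may assume that all $|w|\le\varepsilon$, and that the system has a solution in $[0,\varepsilon]^q$ if it has one at all.

**Step 2: marks.** A *mark* $k$ has an owner $o(k)$, an anchor $j(k)$, an offset $w_k$, and a position $\xi_k$ with $|\xi_k-s_{j(k)}|\le\delta/8$. We choose all positions distinct. Variable $i$ owns the following marks.

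- It owns a *main* mark at $s_i$, with anchor $i$ and offset $0$.
- If it is a choice variable, then for each inequality $b_i\le w+b_j$ it owns a mark with anchor $j$ and offset $w$. These lie on one side of $s_i$. It owns one more mark on the opposite side, with anchor $i$ and offset $0$.
- If it is a chance variable, it owns marks at $s_i+(1-\delta/8)(s_{i\pm1}-s_i)$, with anchors $i\pm1$ and offset $0$.

A vector $b$ satisfies the inequalities of variable $i$ if and only if some $\lambda\in\mathbb R$ satisfies

$$b_i+\lambda(\xi_k-s_i)\le b_{j(k)}+w_k\quad\text{for all marks }k\text{ owned by }i. \tag{6}$$

For a choice variable, the extra mark forces $\lambda(\xi_k-s_i)\ge0$ for the marks on the other side, and $\lambda=0$ works whenever the inequalities hold. For a chance variable, (6) says that $(s_i,b_i)$ lies on or below the chord through the two points $(\xi_k,b_{j(k)})$, and we can take $\lambda$ to be the slope of that chord. In both cases we can take $|\lambda|\le2\varepsilon$ if $b\in[0,\varepsilon]^q$.

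**Step 3: the instance.** For a large number $L$, the types are $c_j=L-s_j$. The non-null actions are the marks, ordered by position. The effort of mark $k$ is defined by

$$\tfrac12s_{j(k)}^2+c_{j(k)}\gamma_k=L\xi_k+o(k)^2+w_k. \tag{7}$$

As $L\to\infty$ we have $\gamma_k\to\xi_k$. Fix $L$ so large that the types and efforts are positive, the efforts are strictly ordered as the positions are, and $|\gamma_k-s_{j(k)}|\le\delta/4$ for all $k$. With $\tau=1/(4Bq)$, let

$$F_k=\Big(0,\ \tfrac12-\tfrac{\xi_k}{2B}-\tau o(k),\ \tfrac12+\tau o(k),\ \tfrac{\xi_k}{2B}\Big),\qquad r=(0,0,0,1).$$

These are probability vectors, and their expected rewards increase with position. As $t$ ranges over real vectors, $k\mapsto F_k\cdot t$ ranges over exactly the affine functions of $(o(k),\xi_k)$. The payment for the null outcome can be chosen independently.

The rule assigns to $c_i$ the main mark of $i$. It is monotone.

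Write utilities as $U(c_j)=b_j+s_j^2/2$, and let

$$\ell_j(\gamma)=U(c_j)+c_j\gamma=b_j+L\gamma-\tfrac12\gamma^2+\tfrac12(\gamma-s_j)^2.$$

Condition (1) says that no report pays more than $\min_j\ell_j(\gamma_k)$ for action $k$. By (7),

$$\ell_{j(k)}(\gamma_k)=L\xi_k+o(k)^2+w_k+b_{j(k)}. \tag{8}$$

If $b\in[0,\varepsilon]^q$, the minimum for mark $k$ is attained at $j(k)$. Indeed, every other $j$ has $|\gamma_k-s_j|\ge3\delta/4$, so its quadratic term is larger by at least $\delta^2/4\ge\varepsilon$.

**Step 4: correctness.** Suppose the rule is implementable, and define $b$ from the utilities. On the marks owned by $i$, the expected payment under report $c_i$ is affine in $\xi_k$. By (8), it equals $Ls_i+i^2+b_i$ at the main mark. So it has the form $L\xi_k+i^2+b_i+\lambda(\xi_k-s_i)$ for some $\lambda$. Comparing with (8) gives (6), so $b$ solves the system.

Conversely, suppose $b\in[0,\varepsilon]^q$ satisfies the inequalities of variable $i$, and take $\lambda$ in (6) with $|\lambda|\le2\varepsilon$. Under report $c_i$, pay $0$ for the null outcome, which is at most every $U(c_j)$. Pay each mark $k$ the expected amount

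$$L\xi_k+2i\,o(k)-i^2+b_i+\lambda(\xi_k-s_i).$$

The right side of (8) exceeds this amount by

$$(o(k)-i)^2+w_k+b_{j(k)}-b_i-\lambda(\xi_k-s_i).$$

This difference is zero at the main mark of $i$, and it is nonnegative by (6) whenever $o(k)=i$. For $o(k)\ne i$ it is at least $1-2\varepsilon-2\varepsilon B\ge0$. So report $c_i$ gives type $c_i$ the utility $U(c_i)$ and satisfies (1) against all types.

If $b$ solves the whole system, we do this for every $i$ and apply Lemma 3.7. This proves the first assertion.

**Step 5: part 1.** Take $s_i=i$ and the system

$$b_1\le b_2,\quad\dots,\quad b_{q-1}\le b_q,\quad b_q\le b_1-\varepsilon.$$

It is in normal form and is infeasible. Fix $j$, and let $b_i=\varepsilon$ for $i\le j$ and $b_i=0$ for $i>j$. This vector violates only the inequality of variable $j$.

By Step 4, all reports other than $c_j$ have payments that satisfy (1) with the corresponding utilities. So the restriction to $C\setminus\{c_j\}$ is implementable. Also, by Lemma 3.6, every imitation of these reports satisfies (2). Each type is its own class, so averaging shows that a cycle avoiding $c_j$ has nonnegative weight. Since $j$ was arbitrary, every negative cycle has length $q$.

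**Step 6: part 2.** Membership in P is Corollary 3.5 of [ADT21]. For hardness, recall that evaluating a monotone Boolean circuit of fan-in two is P-complete [Gol77]. Given such a circuit with $N$ nodes, take a variable for each node and one extra variable $b_*$. Impose the following inequalities.

- For an input $i$ with value $v\in\{0,1\}$: $b_i\le v+b_*$.
- For an AND gate $i$ with inputs $j,j'$: $b_i\le b_j$ and $b_i\le b_{j'}$.
- For an OR gate $i$ with inputs $j,j'$: $b_i\le(b_j+b_{j'})/2$.
- For the output node: $b_*\le b_{\rm out}-2^{-N}$.

Normalize $b_*=0$. By induction over the circuit, the first three families have a largest solution. It lies in $[0,1]$, vanishes at false nodes, and is at least $2^{-N}$ at true nodes. So the system is feasible exactly when the output is true, and scaling by $\varepsilon$ meets the requirements of Step 1.

In the normal form every $p$ equals $1/2$, so $\delta=1/2$. The marks can be placed on a grid of inverse-polynomial mesh, and $L$ can be taken polynomial in $N$. Each number in the instance then results from a constant number of arithmetic operations on $O(N)$-bit integers. Hence the reduction runs in logarithmic space. ∎

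*Remark.* The embedding works for any smaller $\tau>0$. At $\tau=0$, the ratios $F_{k,2}/F_{k,1}$ and $F_{k,3}/F_{k,2}$ strictly increase with $\xi_k$, and this persists for small $\tau$. So the embedding and part 1 hold even under the monotone likelihood ratio property.

## 5 Applying the Characterization

Let the type be drawn from a distribution $G$ on $C=[\underline c,\bar c]$, where $\underline c<\bar c$. Throughout this section $G$ has a density $g$ that is continuous and positive on $(\underline c,\bar c)$. On this open interval define the virtual cost and the *elasticity*

$$\varphi(c)=c+\frac{G(c)}{g(c)},\qquad\eta(c)=\frac{c\,g(c)}{G(c)}.$$

Note that $c/\varphi(c)=\eta(c)/(1+\eta(c))$. We call $G$ *regular* if $\varphi$ is strictly increasing.

For an IC contract with rent $b$, Lemma 3.2 and the identity $\mathbb E[u(c)]=\int eG$ give the usual formula for the expected revenue [ADT21, Proposition 4.6]:

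$$\mathbb E\Big[\sum_kx_k(c)\big(R_k-\varphi(c)\gamma_k\big)\Big]-b. \tag{9}$$

The expectation is the *virtual welfare*. Since $(cG)'=\varphi g$, the virtual welfare of a deterministic monotone rule with thresholds $z_k$ is

$$\sum_{k=1}^nG(z_k)\big(R_k-R_{k-1}-z_k(\gamma_k-\gamma_{k-1})\big). \tag{10}$$

A *Myerson rule* is a deterministic monotone rule that maximizes (10). This definition includes ironing.

**Ladders.** Our counterexamples come from one family. For $\rho_1>\dots>\rho_n>\underline c$, the *ladder* $(\rho_1,\dots,\rho_n)$ is the three-outcome instance with

$$\gamma_k=k,\quad R_k=\rho_1+\dots+\rho_k,\quad r=(0,0,R_n),\quad F_k=(0,\,1-R_k/R_n,\,R_k/R_n)\ \ (k\ge1).$$

Ladders have diminishing marginal returns, meaning that $(R_k-R_{k-1})/(\gamma_k-\gamma_{k-1})$ decreases with $k$.

For $\rho>\underline c$, let $Z(\rho)=\arg\max_{z\in C}G(z)(\rho-z)$. If $\rho<\rho'$, $z\in Z(\rho)$ and $z'\in Z(\rho')$, then adding the two optimality inequalities gives $G(z)\le G(z')$, so $z\le z'$. Hence the Myerson rules of a ladder are exactly the deterministic monotone rules with $z_k\in Z(\rho_k)$ for all $k$.

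In a ladder with $n=3$, every implementable deterministic rule satisfies

$$z_2/\rho_2\le z_3/\rho_3. \tag{11}$$

To see this, suppose (11) fails. Then $z_2>z_3$, so action $2$ is in the range of the rule. Since $F_2=(\rho_3F_1+\rho_2F_3)/(\rho_2+\rho_3)$, Corollary 3.9 requires $\rho_3z_2\le\rho_2z_3$, which is (11).

### 5.1 When Myerson's Rule Is Implementable

**Theorem 5.1.** *The following are equivalent.*

1. *The elasticity $\eta$ is nonincreasing.*
2. *Every instance with prior $G$ has an implementable Myerson rule.*
3. *Every instance with prior $G$, four actions, three outcomes and diminishing marginal returns has an implementable Myerson rule.*

*Proof.* Assume 1. Then $\alpha(c)=c/\varphi(c)\in(0,1)$ is nonincreasing, and we extend it to the endpoints by limits. Let $x(c)$ maximize $\alpha(c)R_k-c\gamma_k$. By Lemma 4.2 with $A=[n]$ and Lemma 3.7, $x$ is implementable, and hence monotone. It maximizes $R_k-\varphi(c)\gamma_k$ at every interior type, so it is a Myerson rule. Thus 1 implies 2, and 2 clearly implies 3.

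Assume 3. By the monotonicity of $Z$, the set $Z(\rho)$ is a singleton $\{z(\rho)\}$ for all but countably many $\rho$. For two such values $\rho_3<\rho_2$, apply (11) to a ladder with any $\rho_1>\rho_2$. This gives

$$z(\rho_3)\le z(\rho_2)\le\frac{\rho_2}{\rho_3}\,z(\rho_3).$$

Squeezing an arbitrary $\rho$ between such values shows that $Z(\rho)$ is always a singleton. So the displayed inequalities hold for all $\rho_2>\rho_3>\underline c$. Consequently $z(\cdot)$ is continuous and nondecreasing, and $z(\rho)/\rho$ is nonincreasing.

Since $z(\rho)<\rho$, we have $z(\rho)\to\underline c$ as $\rho\downarrow\underline c$. Since $\rho\,G(z(\rho))\ge\rho-\bar c$, we have $z(\rho)\to\bar c$ as $\rho\to\infty$. So every interior type $c$ equals $z(\rho)$ for some $\rho$, and the first-order condition gives $\rho=\varphi(c)$. For interior types $c<c'$ we therefore have $\varphi(c)<\varphi(c')$ and $c/\varphi(c)\ge c'/\varphi(c')$. This is statement 1. ∎

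**Examples.** Suppose $s\mapsto\log g(\exp s)$ is concave. Then $\log c$ has a log-concave density, and hence a log-concave distribution function [BB05]. The logarithmic derivative of that function is $\eta(\exp s)$, so $\eta$ is nonincreasing. This covers the uniform, exponential, gamma, Weibull, log-normal and Pareto distributions, truncated to any bounded interval within their support.

### 5.2 When Myerson's Rule Is Optimal

Let $G$ be regular. The pointwise maximizer of $R_k-\varphi(c)\gamma_k$ is then monotone, and it is unique at all but finitely many types. So all Myerson rules have the same thresholds, and we speak of *the* Myerson rule.

Call an instance *selective* if this rule has $z_1<\bar c$, that is, if it assigns the null action to a positive mass of types. Assumption 4.2 of [ADT21], that $R_k<\gamma_k\bar c$ for all $k\ge1$, implies selectivity.

**Theorem 5.2.** *Let $G$ be regular. The Myerson rule is the allocation rule of an optimal contract in every selective instance if and only if $\underline c=0$ and $G(c)=(c/\bar c)^\theta$ for some $\theta>0$. In that case the linear contract $t=\frac{\theta}{\theta+1}r$ is optimal among all randomized contracts in every selective instance.*

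*Proof.* For a power law, $\varphi(c)=\frac{\theta+1}{\theta}c$. Under the stated linear contract each type maximizes $R_k-\varphi(c)\gamma_k$. By selectivity the highest types take the null action, so the rent is zero. By (9), no IC contract earns more.

For the converse it suffices to show that $\eta$ is constant. Indeed, $\eta\equiv\theta$ makes $G$ proportional to $c^\theta$, and $G(\underline c)=0$ then forces $\underline c=0$.

So suppose that $\alpha(c)=c/\varphi(c)$ takes different values at interior types $c<c'$. The derivative of $G(z)(\rho-z)$ is $g(z)(\rho-\varphi(z))$. By regularity, $Z(\varphi(z))=\{z\}$ for every interior $z$.

*Case 1: $\alpha(c)<\alpha(c')$.* Pick $c''\in(c',\bar c)$. The ladder $(\varphi(c''),\varphi(c'),\varphi(c))$ is selective. Its Myerson rule has thresholds $(c'',c',c)$ and violates (11), so it is not implementable.

*Case 2: $\alpha(c)>\alpha(c')$.* The ladder $(\rho_1,\rho_2)=(\varphi(c'),\varphi(c))$ is selective, with Myerson thresholds $(c',c)$. We claim that a rule with any interior thresholds $z_1>z_2$ is implementable, with least rent

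$$b^*=\big(\rho_1z_2/\rho_2-z_1\big)^+.$$

For the lower bound, apply Theorem 3.8 to the cover of $F_2=(0,0,1)$ by $(R_2/R_1)F_1$, using $P_1=z_1$ and $P_2=z_1+z_2$. For the upper bound, give the types assigned to actions $0$, $1$ and $2$ the respective payment vectors

$$(b^*,0,0),\qquad(0,\,P_1+b^*,\,P_1+b^*),\qquad(0,\,0,\,P_2+b^*).$$

Each vector pays every action $k$ at most $P_k+b^*$, with equality for the intended action. So the contract is IC and has rent $b^*$.

At the Myerson thresholds, $b^*=\rho_1(\alpha(c)-\alpha(c'))>0$. By (9) and (10), the best revenue with thresholds near them is

$$G(z_1)(\rho_1-z_1)+G(z_2)(\rho_2-z_2)-\rho_1z_2/\rho_2+z_1.$$

Its derivative in $z_2$ at $z_2=c$ is $-\rho_1/\rho_2<0$. Lowering $z_2$ slightly therefore earns strictly more than any implementation of the Myerson rule. ∎

The case $\theta=1$ gives the optimality statement for uniform costs in Theorem 4.8 of [ADT21]. That statement does not extend to uniform costs on $[\underline c,\bar c]$ with $\underline c>0$, because the elasticity $c/(c-\underline c)$ is then strictly decreasing.

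## 6 Conclusion

On a bounded type space, a monotone rule can fail to be implementable only through a finite cycle of imitations, with one report per class. An interval of types needs one report. For deterministic rules, three outcomes need two types, while four outcomes can need all of them.

The same tools separate two properties of Myerson's rule for the priors of Section 5. Its implementability in all instances corresponds to nonincreasing elasticity. For regular priors, its optimality in all selective instances corresponds to constant elasticity.

We do not compute the optimal contract when the elasticity varies. Theorem 3.8 reduces that task to maximizing virtual welfare minus $b^*$ over implementable rules, and it would be useful to know natural classes of technologies for which this is tractable.

## Appendix A: Deferred Proofs

*Proof of Lemma 3.7.* We use Hoffman's bound [Hof52]: for every matrix $A$ there is a constant $H$ such that any solvable system $At\le z$ has a solution with $\|t\|_\infty\le H\|z\|_\infty$.

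Fix $d$ and $k\in S(d)$, and put $v_a=(F_a-F_k)\cdot t^{d,k}$ for $a\in[n]$. Applying (1) with $c=d$, to a response that deviates only at $k$, gives $v_a\le d(\gamma_a-\gamma_k)\le M$. Consider the system

$$(F_a-F_k)\cdot t\le\max\{v_a,-M\}\qquad(a\in[n]).$$

It is solved by $t^{d,k}$, and its right sides lie in $[-M,M]$. So it has a solution of norm at most $HM$, where $H$ depends only on $F$. Add a constant to all coordinates of this solution, to obtain a solution $\hat t^{d,k}$ with $F_k\cdot\hat t^{d,k}=T(d,\mathrm{id})$. Replacing every $t^{d,k}$ by $\hat t^{d,k}$ preserves the expected payment for obedience under each report.

Under the new payments, the gain of a type $c$ from taking $a$ instead of the recommendation $k$ is at most

$$\max\{v_a,-M\}-c(\gamma_a-\gamma_k)\le\max\{v_a-c(\gamma_a-\gamma_k),\,0\}.$$

The right side is at most his best gain at this recommendation under the old payments. So (1) still holds.

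Every new payment is at least $T(d,\mathrm{id})-2HM\ge\inf U-2HM$, which is finite by Lemma 3.2. Adding one common constant makes all payments nonnegative and preserves (1). ∎

*Proof of Lemma 4.2.* Extend $\alpha$ to a bounded nonincreasing function on $[\inf D,\sup D]$. Let $v(a,z)=\max_{k\in A}\{aR_k-z\gamma_k\}$, and let $h(a,z)$ be the effort of the largest maximizer. Since $R_k$ and $\gamma_k$ both increase with $k$, the function $h$ is nondecreasing in $a$ and nonincreasing in $z$. Also, $v(a,c)-v(a,d)=\int_c^dh(a,z)\,dz$.

Define

$$V(c)=\int_c^{\sup D}h(\alpha(z),z)\,dz,\qquad\beta(d)=V(d)-v(\alpha(d),d).$$

The best utility that type $c$ can obtain from report $d$ is

$$\beta(d)+v(\alpha(d),c)=V(d)+\int_c^dh(\alpha(d),z)\,dz\le V(d)+\int_c^dh(\alpha(z),z)\,dz=V(c).$$

For $c<d$, the inequality holds because $\alpha(z)\ge\alpha(d)$ on $[c,d]$. For $c>d$, both this comparison and the orientation of the integral are reversed. Reporting $c$ and taking $x(c)$ attains $V(c)$. ∎
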